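\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of a Bounded Feedback Gain in Stochastic Stackelberg Games Where the Leader Controls the Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear-quadratic (LQ for short) Stackelberg game with adapted closed-loop memoryless (ACLM for short) information, the state derivative of the leader's strategy is customarily bounded by a constant $K$. We ask how much this bound costs the leader. The coefficients are constant, the dimension is arbitrary, the leader's control values are unconstrained, and the follower acts on the drift only. The leader enters the diffusion through a matrix $D$, which we assume is not annihilated by the follower's terminal weight.

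If the follower's control set is compact and convex and the leader's terminal weight is positive definite, her value exceeds the team value by $(2\Delta/|D|^{2}+o(1))K^{-2}\log K$. Here $\Delta\geq0$ is an explicit measure of the players' disagreement at the terminal time. When $D=0$ and $\Delta>0$, the loss is instead at least of order $K^{-1}$.

For an unconstrained follower we prove two further results. If the leader has no drift control and her control is the only source of noise, we solve the game exactly for every $K>0$ and every horizon, by a Riccati system containing a largest eigenvalue. If instead the follower can steer every coordinate and the leader's state weights are positive definite, we compute the limit of $K^{2}$ times her value in closed form.
\end{abstract}

\section{Introduction}

In the hierarchical model of von Stackelberg \cite{S}, a leader commits to a strategy and a follower replies optimally. In a dynamic game, the leader's power depends on what her strategy may react to. If it reacts to the state, she can announce consequences for deviations that never take place. The best she can hope for is the \emph{team value}, which she would obtain by choosing both controls herself. Ba\c{s}ar and Selbuz \cite{BS} and Ba\c{s}ar and Olsder \cite{BO} gave conditions under which this value is reached in deterministic LQ games.

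Let us recall the works closest to ours. Papavassilopoulos and Cruz \cite{PC} observed that, for memoryless strategies, the leader's action and its state derivative, the \emph{gain}, behave as independent controls. Her Hamiltonian is linear in the gain, so it is in general unbounded below unless the gain is restricted. Bensoussan, Chen and Sethi \cite{BCS} carried this approach to stochastic games and imposed a bound $K$ on the gain. Zhang and Zhang \cite{ZZ} added controls in the diffusion and a convex constraint on the follower. Both papers arrive at a bang-bang gain and, in dimension one, at a nonlinear forward-backward stochastic differential equation (FBSDE for short) whose solvability is left open. L\"{u}, Ma and Wang \cite{LMW} describe the well-posedness of the resulting Hamiltonian system as still largely unresolved, and study a time-consistent solution concept instead. Hern\'{a}ndez et al.\ \cite{HHHP} treat strategies adapted to the state by stochastic target methods. In a scalar example with drift controls, they also evaluate a restricted ACLM problem at a particular gain bound. Its distance to the team value is a constant divided by that bound.

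In \cite{BCS,ZZ} the constant $K$ is a technical device. Yet the leader's value depends on it, and the model of \cite{ZZ} lets the gain act through two channels. This suggests the following question: \emph{how much does the bound cost the leader, and is a gain acting on the noise worth more than a gain acting on the drift?} We answer it for constant coefficients, a leader with unconstrained control values, and a follower who acts on the drift. Let $V_K$ be the leader's value, $V_*$ the team value, $D$ the leader's diffusion coefficient, and $\Phi_1,\Phi_2$ the terminal weights of the leader and the follower. Under the condition $\Phi_2D\neq0$, our contributions are the following.

\begin{itemize}
\item For a compact convex constraint and $\Phi_1>0$, we prove
\[
V_K-V_*=\Big(\frac{2\Delta}{|D|^2}+o(1)\Big)\frac{\log K}{K^2},
\]
with $\Delta$ given by (\ref{Delta}). No controllability is required, and the team control may be bang-bang or singular. By contrast, if $D=0$ and $\Delta>0$, the loss is at least of order $1/K$ (Theorem \ref{th1}).

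\item For an unconstrained follower and the state equation $\dd x=(Ax+B_2v)\dd t+Du\,\dd W$, we construct an ACLM Stackelberg solution for every $K>0$, every horizon and every dimension. It is globally optimal, its gain has rank at most one, and it is computed from ordinary differential equations (Theorem \ref{th2}).

\item For an unconstrained follower who can steer every coordinate, and positive definite state weights of the leader, the logarithm disappears and we find $\lim K^2V_K$ (Theorem \ref{th3}).
\end{itemize}

To our knowledge, neither sharp large-gain asymptotics nor an exact multidimensional solution was previously available for ACLM games with controlled diffusion.

Several of our tools are borrowed. The reduction to affine strategies is due to \cite{PC,BCS}. Running a backward equation forward, with its martingale integrand as a control, is standard for FBSDEs \cite{MY} and is central in \cite{HHHP}. That a norm bound on a perturbation of the diffusion can admit an exact quadratic treatment is known from stochastic stability radii \cite{HP}. The scaling in Theorem \ref{th3} is in the spirit of cheap control \cite{KS}.

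Section \ref{sec2} formulates the game and reduces the leader's problem. Section \ref{sec3} contains the three theorems, and Section \ref{sec4} lists what remains open. The proof of Theorem \ref{th1} is given in the Appendix.

\section{Preliminaries}\label{sec2}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with its augmented natural filtration $\{\mathcal F_t\}$. We write $\mathcal M^2$ for the progressively measurable processes with $\E\int|\cdot|^2\dd t<\infty$, and $\mathcal S^2$ for the continuous adapted ones with $\E\sup_t|\cdot|^2<\infty$. For matrices, $|\cdot|$ is the operator norm. For random vectors, $\|\cdot\|$ is the norm of $L^2(\Omega)$. The letter $c$ denotes positive constants that depend only on the data of the game, and not on $K$.

The state equation is
\begin{equation}\label{state}
\dd x=(Ax+B_1u+B_2v)\dd t+(Cx+Du)\dd W,\qquad x(0)=x_0\in\R^n.
\end{equation}
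The leader chooses $u\in\R^{m_1}$ and the follower chooses $v\in\Gamma\subset\R^{m_2}$. They minimize, respectively,
\begin{align*}
\mathcal J_1&=\tfrac12\E\Big[\int_0^T\big(\ip{Q_1x}{x}+\ip{R_1u}{u}\big)\dd t+\ip{\Phi_1x(T)}{x(T)}\Big],\\
\mathcal J_2&=\tfrac12\E\Big[\int_0^T\big(\ip{Q_2x}{x}+\ip{R_2v}{v}\big)\dd t+\ip{\Phi_2x(T)}{x(T)}\Big].
\end{align*}
This is the LQ model of \cite{ZZ} with $D_1=D$ and $D_2=0$. We use two assumptions.

\begin{description}
\item[(H1)] All coefficients are constant matrices. The weights are symmetric, with $Q_i,\Phi_i\geq0$ and $R_i>0$. The set $\Gamma$ is nonempty, closed and convex.
\item[(H2)] $\Phi_2D\neq0$.
\end{description}

\subsection{ACLM information structure}

Let $\mathcal U_K$ be the set of progressively measurable fields $U:\Omega\times[0,T]\times\R^n\to\R^{m_1}$ that are continuously differentiable in $x$, with $|\partial_xU|\leq K$ and $U(\cdot,0)\in\mathcal M^2$. Under such a strategy, $u(t)=U(t,x(t))$. Let $\mathcal V$ be the set of $\Gamma$-valued processes in $\mathcal M^2$. Once $U$ is fixed, a feedback strategy of the follower matters only through the process it generates, so we let him choose from $\mathcal V$.

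\medskip
\noindent\textbf{Problem (ACLM-F)} Given $U\in\mathcal U_K$, minimize $\mathcal J_2(U,v)$ over $v\in\mathcal V$.

\medskip
\noindent\textbf{Problem (ACLM-L)} Find
\[
V_K=\inf\{\mathcal J_1(U,v):\ U\in\mathcal U_K,\ v\text{ solves (ACLM-F) for }U\}.
\]

A pair attaining $V_K$ is an ACLM Stackelberg solution. The team value is $V_*=\inf\{\mathcal J_1(u,v):u\in\mathcal M^2,\ v\in\mathcal V\}$, and clearly $V_*\leq V_K$. Put
\[
\varphi(p)=\arg\min_{v\in\Gamma}\big\{\ip{p}{B_2v}+\tfrac12\ip{R_2v}{v}\big\}.
\]
This is the projection of $-R_2^{-1}B_2^\top p$ onto $\Gamma$ in the norm induced by $R_2$, so $\varphi$ is Lipschitz.

A \emph{play} on a time interval consists of $x,p\in\mathcal S^2$ and $q,u,g\in\mathcal M^2$ such that
\begin{equation}\label{play}
\left\{
\begin{array}{rcl}
\dd x&=&(Ax+B_1u+B_2\varphi(p))\dd t+(Cx+Du)\dd W,\\
-\dd p&=&(A^\top p+C^\top q+Q_2x+g)\dd t-q\,\dd W,
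\end{array}\right.
\end{equation}
and
\begin{equation}\label{gain}
|g|\leq K|s|,\qquad\text{where } s=B_1^\top p+D^\top q.
\end{equation}
A play on $[0,T]$ is \emph{feasible} if $x(0)=x_0$ and $p(T)=\Phi_2x(T)$.

\begin{proposition}\label{pr1}
Under \emph{(H1)}, $V_K$ is the infimum of $\mathcal J_1(u,\varphi(p))$ over feasible plays. For each feasible play, the strategy
\begin{equation}\label{affine}
U(t,\xi)=u(t)+\kappa(t)(\xi-x(t)),\qquad \kappa=\frac{s\,g^\top}{|s|^2}\mathbf 1_{\{s\neq0\}},
\end{equation}
belongs to $\mathcal U_K$, and $v=\varphi(p)$ is the follower's unique optimal response to it.
\end{proposition}

\paragraph{Proof.}
We use the maximum principle for a convex control domain \cite{B}. For continuously differentiable dynamics with bounded derivatives and quadratic costs, it states that an optimal $v$ satisfies $\ip{\partial_v\mathcal H}{v'-v}\geq0$ for all $v'\in\Gamma$, where $\mathcal H$ is the Hamiltonian evaluated along the first-order adjoint process. In Problem (ACLM-F), the adjoint equation is the second line of (\ref{play}) with $g=(\partial_xU)^\top s$ and $p(T)=\Phi_2x(T)$, and the inequality reads $v=\varphi(p)$. So every pair in the definition of $V_K$ yields a feasible play.

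Conversely, (\ref{gain}) gives $|\kappa|\leq K$ and $\kappa^\top s=g$. Against (\ref{affine}), a control $v'\in\mathcal V$ produces the state $x+y$, where $y(0)=0$ and
\[
\dd y=[(A+B_1\kappa)y+B_2(v'-v)]\dd t+(C+D\kappa)y\,\dd W.
\]
Expanding $\mathcal J_2$ and applying It\^{o}'s formula to $\ip{p}{y}$, we get
\[
\mathcal J_2(U,v')-\mathcal J_2(U,v)\geq\E\int_0^T\Big(\ip{B_2^\top p+R_2v}{v'-v}+\tfrac12|R_2^{1/2}(v'-v)|^2\Big)\dd t.
\]
The first term is nonnegative because $v=\varphi(p)$. \hfill$\Box$

\begin{remark}
Since the response to (\ref{affine}) is unique, $V_K$ does not depend on how the follower breaks ties. Since $\kappa$ has rank at most one, bounding the gain in the Frobenius norm gives the same value.
\end{remark}

\subsection{Meeting the terminal condition}

For a play, put $h=p-\Phi_2x$ and $z=q-\Phi_2(Cx+Du)$. The terminal condition becomes $h(T)=0$, and the second line of (\ref{play}) becomes
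\begin{equation}\label{heq}
\dd h=-(g+f)\dd t+z\,\dd W,
\end{equation}
where $f=A^\top p+C^\top q+Q_2x+\Phi_2(Ax+B_1u+B_2\varphi(p))$. Note that
\begin{equation}\label{fs}
|f|\leq c(|\varphi(0)|+|x|+|h|+|u|+|z|),\qquad
|s-D^\top z-D^\top\Phi_2Du|\leq c(|x|+|h|).
\end{equation}
We shall build plays forward in time and finish them by the next result.

\begin{proposition}\label{pr2}
Assume \emph{(H1)-(H2)}. Let $K$ be large, $t_K=T-K^{-2}$ and $u^0\in\mathcal M^2$. Every play on $[0,t_K]$ with $x(0)=x_0$ extends to a feasible play such that, on $[t_K,T]$,
\[
|h(t)|\leq|h(t_K)|,\qquad \|x(t)\|^2\leq c(\|x(t_K)\|^2+N),\qquad \E\int_{t_K}^T|u-u^0|^2\dd t\leq cN,
\]
where $N=\|h(t_K)\|^2+K^{-2}(|\varphi(0)|^2+\|x(t_K)\|^2)+\E\int_{t_K}^T|u^0|^2\dd t$.
\end{proposition}

\paragraph{Proof.}
Since $\Phi_2\geq0$, (H2) provides a vector $e_0$ with $|D^\top\Phi_2De_0|=1$. For a constant $a$, set on $[t_K,T]$
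\[
h(t)=K^2(T-t)h(t_K),\quad z=0,\quad u=u^0+a\rho e_0,\quad \rho=K|h(t_K)|+|\varphi(0)|+|x|+|u^0|.
\]
With $p=\Phi_2x+h$, the equation for $x$ has a Lipschitz constant independent of $K$. The standard SDE estimate gives the bound on $x$, and hence the bound on $u-u^0$. Equation (\ref{heq}) holds with $g=K^2h(t_K)-f$. By (\ref{fs}), there is $c_0$ independent of $a$ such that
\[
|s|\geq(a-c_0)\rho,\qquad |g|\leq K\rho+c_0(1+a)\rho.
\]
Taking $a=c_0+2$ gives (\ref{gain}) for large $K$. \hfill$\Box$

\section{The gain bound in linear quadratic Stackelberg games}\label{sec3}

\subsection{Compact control constraint}

Let $\Gamma$ be compact and $\Phi_1>0$. For $\pi\in\R^n$ and $v\in\Gamma$, define
\[
m(\pi)=\min_{v'\in\Gamma}\ip{\pi}{B_2v'},\qquad G(\pi,v)=\ip{\pi}{B_2v}-m(\pi)\geq0.
\]
The team problem has an optimal pair, and its terminal state $\bar x(T)$ is unique (Appendix \ref{appA}). Put
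\begin{equation}\label{Delta}
\Delta=\E\,G\big(\Phi_1\bar x(T),\,\varphi(\Phi_2\bar x(T))\big).
\end{equation}
This is the leader's loss per unit time when, just before $T$, the follower takes the action he prefers instead of the one she prefers.

\begin{theorem}\label{th1}
Assume \emph{(H1)}, that $\Gamma$ is compact, and that $\Phi_1>0$.

\emph{(i)} If \emph{(H2)} holds, then
\[
\lim_{K\to\infty}\frac{K^2}{\log K}\,(V_K-V_*)=\frac{2\Delta}{|D|^2}.
\]

\emph{(ii)} If $D=0$ and $\Delta>0$, then $\liminf_{K\to\infty}K(V_K-V_*)>0$.
\end{theorem}

The proof is in Appendix \ref{appB}.

\begin{remark}
The constant can be read as follows. Backward in time, (\ref{gain}) lets $\|h\|^2$ grow at exponential rate about $K^2|D|^2$, against a rate of order $K$ when $D=0$. Just before $T$, the leader can create $\|h\|^2$ of order $K^{-2}$ at a cost of the same order. Amplifying it to order one takes a time $2\log K/(K^2|D|^2)$, during which she loses $\Delta$ per unit time. The main work in the proof is to show that everything before this last interval costs $o(K^{-2}\log K)$.
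\end{remark}

\begin{remark}
Both regimes occur in a scalar example. Take $A=C=Q_i=0$, $B_2=\Phi_i=R_1=1$, $\Gamma=[-1,1]$ and $a=x_0-T\in(0,R_2)$.

If $(B_1,D)=(0,1)$, the team plays $u=0$, $v=-1$, and
\[
V_K=\frac{a^2}{2}+\Big(2a\Big(1-\frac a{R_2}\Big)+o(1)\Big)\frac{\log K}{K^2}.
\]

If $(B_1,D)=(1,0)$, then $\bar x(T)=a/(1+T)$ and $\Delta>0$. Take $u=-\bar x(T)$, $q=0$ and $g=Kp$, so that $p(t)=\exp(K(T-t))x(T)$. The resulting scalar equation for $x(T)$ has a unique solution, and $x(T)\geq\bar x(T)>0$. Hence $v=-1$ outside a final interval of length $O(1/K)$. Together with (ii), this shows that the loss is exactly of order $1/K$.
\end{remark}

\subsection{Full control space: an exact solution}

From now on $\Gamma=\R^{m_2}$, so that $B_2\varphi(p)=-Sp$ with $S=B_2R_2^{-1}B_2^\top$. Consider the following system for $n\times n$ matrices, with $P$ and $\Sigma$ symmetric:
\begin{equation}\label{ric}
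\left\{
\begin{array}{ll}
\dot P+P(A-S\Pi)+(A-S\Pi)^\top P+Q_1=0,&P(T)=\Phi_1,\\
\dot\Pi+\Pi A+A^\top\Pi-\Pi S\Pi+\Sigma SP+Q_2=0,&\Pi(T)=\Phi_2,\\
\dot\Sigma+(A^\top-\Pi S)\Sigma+\Sigma(A-S\Pi^\top)+K^2\lambda I=0,&\Sigma(T)=0.
\end{array}\right.
\end{equation}
Here $\lambda(t)$ is the \emph{largest eigenvalue} of
\[
\Lambda=D^\top\Sigma D+D^\top\Pi D\,\hat R^{-1}D^\top\Pi^\top D,\qquad \hat R=R_1+D^\top PD.
\]

\begin{theorem}\label{th2}
Assume \emph{(H1)-(H2)}, $\Gamma=\R^{m_2}$, $B_1=0$ and $C=0$. For all $K>0$ and $T>0$, system (\ref{ric}) has a unique solution on $[0,T]$, and
\[
V_K=\tfrac12\ip{P(0)x_0}{x_0}.
\]
Let $e(t)$ be a Borel choice of unit eigenvector of $\Lambda(t)$ for $\lambda(t)$. Let $(x^*,\chi)$ solve the Lipschitz SDE
\begin{equation}\label{loop}
\left\{
\begin{array}{rcll}
\dd x^*&=&[(A-S\Pi)x^*-S\Sigma\chi]\dd t+Du^*\dd W,&x^*(0)=x_0,\\
\dd\chi&=&[(A-S\Pi^\top)\chi+SPx^*]\dd t+K|\chi|De\,\dd W,&\chi(0)=0,
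\end{array}\right.
\end{equation}
where $u^*=K|\chi|\hat R^{-1}D^\top\Pi^\top De$. Then, with $\chi/|\chi|=0$ when $\chi=0$,
\[
U^*(t,\xi)=u^*(t)+K\Big\langle\frac{\chi(t)}{|\chi(t)|},\,\xi-x^*(t)\Big\rangle e(t),\qquad
v^*=-R_2^{-1}B_2^\top(\Pi x^*+\Sigma\chi)
\]
is an ACLM Stackelberg solution.
\end{theorem}

\paragraph{Proof.}
\emph{Step 1: the local solution.} The system is locally Lipschitz where $\hat R>0$, so it has a unique maximal solution backward from $T$. The first equation is a Lyapunov equation with nonnegative data. Hence $P\geq0$ and $\hat R\geq R_1$.

By (H2), $\lambda(T)>0$. If $\lambda>0$ on $(t,T]$, variation of constants in the third equation gives $\Sigma(t)>0$, and then $\lambda(t)>0$ since $D\neq0$. By continuity, $\lambda>0$ and $\Sigma>0$ at all times $t<T$ of the maximal interval. Moreover,
\begin{equation}\label{sigT}
\Sigma(t)/(T-t)\to K^2\lambda(T)I\qquad\text{as }t\uparrow T.
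\end{equation}

\emph{Step 2: an identity.} Fix $t\in[0,T)$ in the maximal interval. Take a solution of (\ref{play}) on $[t,T]$ with deterministic $x(t),p(t)$ and with $p(T)=\Phi_2x(T)$. We do not yet impose (\ref{gain}). Put
\[
\hat h=p-\Pi x,\quad \hat z=q-\Pi Du,\quad \chi=\Sigma^{-1}\hat h,\quad
\mathcal E=\big(\ip{\hat Ru}{u}+\ip{\Sigma^{-1}\hat z}{\hat z}\big)^{1/2}.
\]
With $\hat A=A^\top-\Pi S$, system (\ref{ric}) gives
\begin{align*}
\dd x&=[(A-S\Pi)x-S\hat h]\dd t+Du\,\dd W,\\
\dd\hat h&=[-\hat A\hat h+\Sigma SPx-g]\dd t+\hat z\,\dd W,\\
\tfrac{\dd}{\dd t}\Sigma^{-1}&=\Sigma^{-1}\hat A+\hat A^\top\Sigma^{-1}+K^2\lambda\Sigma^{-2}.
\end{align*}
Thus the drifts of $\ip{Px}{x}$ and $\ip{\Sigma^{-1}\hat h}{\hat h}$ are, respectively,
\begin{gather*}
-\ip{Q_1x}{x}-2\ip{SPx}{\hat h}+\ip{PDu}{Du},\\
2\ip{SPx}{\hat h}+K^2\lambda|\chi|^2-2\ip{\chi}{g}+\ip{\Sigma^{-1}\hat z}{\hat z}.
\end{gather*}
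Since $\hat h(T)=0$, the variable $-\hat h(t')$ is the conditional expectation, given $\mathcal F_{t'}$, of the integral of its drift over $[t',T]$. That drift is in $\mathcal M^2$, so $\|\hat h(t')\|^2=o(T-t')$. By (\ref{sigT}), $\E\ip{\Sigma^{-1}\hat h}{\hat h}(t')\to0$ as $t'\uparrow T$. Writing $\mathcal J_1^t$ for the leader's cost on $[t,T]$, we obtain
\begin{equation}\label{id}
2\mathcal J_1^t=\ip{Px}{x}(t)+\ip{\Sigma\chi}{\chi}(t)
+\lim_{t'\uparrow T}\E\int_t^{t'}\big(\mathcal E^2+K^2\lambda|\chi|^2-2\ip{\chi}{g}\big).
\end{equation}

\emph{Step 3: global existence.} We apply (\ref{id}) to deterministic solutions with $u=0$, $q=0$ and $x(t)=\xi$. Let $\Pi_0$ solve the classical Riccati equation
\[
\dot\Pi_0+\Pi_0A+A^\top\Pi_0-\Pi_0S\Pi_0+Q_2=0,\qquad\Pi_0(T)=\Phi_2,
\]
which is solvable on $[0,T]$ because $S,Q_2,\Phi_2\geq0$. The choice $p=\Pi_0x$, $g=0$ costs at most $c|\xi|^2$. So (\ref{id}) gives $|P(t)|\leq c$.

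Next, solve (\ref{loop}) without its $\dd W$ terms, starting from an arbitrary $(\xi,\psi)$ at time $t$. Differentiation and (\ref{ric}) show that $p=\Pi x+\Sigma\chi$ solves (\ref{play}) with $g=K^2\lambda\chi$ and $p(T)=\Phi_2x(T)$. Since $\mathcal J_1^t\geq0$, (\ref{id}) yields
\[
\int_t^TK^2\lambda|\chi|^2\leq c|\xi|^2+\ip{\Sigma(t)\psi}{\psi}.
\]
The function $\zeta=p-\Pi_0x$ satisfies $-\dot\zeta=(A^\top-\Pi_0S)\zeta+g$ and $\zeta(T)=0$. Hence $|\zeta(t)|\leq c\int_t^T|g|$. Put $\ell(t)=\int_t^TK^2\lambda$. By the Cauchy--Schwarz inequality,
\[
|\Pi(t)\xi+\Sigma(t)\psi|^2\leq c|\xi|^2+c\,\ell(t)\big(|\xi|^2+\ip{\Sigma(t)\psi}{\psi}\big).
\]
Taking $\psi=0$ and then $\xi=0$, we find $|\Pi|^2+|\Sigma|\leq c(1+\ell)$. Therefore $-\dot\ell=K^2\lambda\leq cK^2(1+\ell)$. By Gronwall's inequality the solution stays bounded, so it exists on $[0,T]$.

\emph{Step 4: optimality.} Take a feasible play. For every unit vector $e'$, the Cauchy--Schwarz inequality gives
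\[
\ip{e'}{D^\top q}=\ip{De'}{\hat z}+\ip{D^\top\Pi^\top De'}{u}\leq\ip{\Lambda e'}{e'}^{1/2}\mathcal E.
\]
By (\ref{gain}), $|g|\leq K\sqrt\lambda\,\mathcal E$. The integrand in (\ref{id}) is thus at least $(\mathcal E-K\sqrt\lambda|\chi|)^2$, and $2\mathcal J_1\geq\ip{P(0)x_0}{x_0}$.

For the solution of (\ref{loop}), put
\[
p=\Pi x^*+\Sigma\chi,\qquad q=\Pi Du^*+K|\chi|\Sigma De,\qquad g=K^2\lambda\chi.
\]
As in Step 3, (\ref{play}) and the terminal condition hold. Also $s=K|\chi|\Lambda e=K\lambda|\chi|e$, so (\ref{gain}) holds with equality. Finally $\mathcal E^2=K^2\lambda|\chi|^2$ and $\chi(0)=0$, so (\ref{id}) gives $2\mathcal J_1=\ip{P(0)x_0}{x_0}$. The strategy (\ref{affine}) of this play is $U^*$, and Proposition \ref{pr1} completes the proof. \hfill$\Box$

\begin{remark}
For $n=m_1=1$ the optimal gain is $K\,\mathrm{sgn}(\chi Dq)$, in agreement with the necessary condition of \cite{ZZ}. The leader's adjoint process there is $p_1=Px^*-\Pi^\top\chi$. The Riccati FBSDEs of \cite{BCS,ZZ} come from postulating that $\chi$ is a multiple of $x$. We keep $(x,\chi)$ as the state and make no claim about that postulate.
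\end{remark}

\subsection{Full control space: large gains}

When $B_1$ or $C$ is nonzero, the square in Step 4 can no longer be completed. If the follower can steer every coordinate, however, these coefficients are of lower order as $K\to\infty$.

\begin{theorem}\label{th3}
Assume \emph{(H1)-(H2)}, $\Gamma=\R^{m_2}$, and that $S$, $Q_1$ and $\Phi_1$ are positive definite. Put $H=SQ_1S$. Then, for arbitrary $A$, $B_1$ and $C$,
\[
\lim_{K\to\infty}K^2V_K=\frac{|H^{3/8}S^{-1}x_0|^2}{2\,|H^{-1/8}D|^2}.
\]
For $n=1$ the limit equals $Q_1x_0^2/(2|D|^2)$.
\end{theorem}

\paragraph{Proof.}
Write $p=K^2\tilde p$, $q=K^3\tilde q$ and $g=K^4\tilde g$. A play then satisfies
\begin{align*}
\dd x&=(-K^2S\tilde p+Ax+B_1u)\dd t+(Cx+Du)\dd W,\\
\dd\tilde p&=-(K^2\tilde g+KC^\top\tilde q+A^\top\tilde p+K^{-2}Q_2x)\dd t+K\tilde q\,\dd W,
\end{align*}
and $|\tilde g|\leq|D^\top\tilde q+K^{-1}B_1^\top\tilde p|$. Let $X^2=|x|^2+|\tilde p|^2+|\tilde q|^2$. For a fixed quadratic form $F(x,\tilde p)$, the drift of $K^{-2}F$ is
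\begin{equation}\label{gen}
\mathcal LF+O(K^{-1})(X^2+|u|^2),\qquad
\mathcal LF=-\ip{F_x}{S\tilde p}-\ip{F_{\tilde p}}{\tilde g}+\tfrac12\ip{F_{\tilde p\tilde p}\tilde q}{\tilde q}.
\end{equation}
Let $\beta=|H^{-1/8}D|^2$. In this proof $P,\Pi,\Sigma,\lambda$ denote the constants
\[
P=\frac1\beta S^{-1}H^{3/4}S^{-1},\quad \Pi=\frac\beta2H^{1/4}S^{-1},\quad
\Sigma=\frac{\beta^3}4H^{-1/4},\quad\lambda=\frac{\beta^4}4.
\]
They satisfy $2PS\Pi=Q_1$, $\Pi S\Pi=\Sigma SP$ and $2\Pi S\Sigma=\lambda I$, and $\lambda$ is the largest eigenvalue of $D^\top\Sigma D$. Put $\chi=\Sigma^{-1}(\tilde p-\Pi x)$. The form $F_0=\ip{Px}{x}+\ip{\Sigma\chi}{\chi}$ is positive definite, and these relations give
\begin{equation}\label{LF0}
\mathcal LF_0+\ip{Q_1x}{x}=\ip{\Sigma^{-1}\tilde q}{\tilde q}+\lambda|\chi|^2-2\ip{\chi}{\tilde g}.
\end{equation}
We must show that $2K^2V_K\to\ip{Px_0}{x_0}$. Fix a small $\varepsilon>0$.

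(\textbf{Lower bound}) Take any feasible play. Since $|D^\top\tilde q|^2\leq\lambda\ip{\Sigma^{-1}\tilde q}{\tilde q}$, the right side of (\ref{LF0}) is at least $-cK^{-1}X^2$. Choose $a>0$ with $4a|D|^2I\leq S$, and let $F_1=a|\tilde p|^2-\ip{x}{\tilde p}$. By Young's inequality there are $c_1,c_2>0$ such that, for large $K$,
\[
\mathcal LF_1=\ip{S\tilde p}{\tilde p}+a|\tilde q|^2+\ip{x-2a\tilde p}{\tilde g}\geq c_1X^2-c_2\ip{Q_1x}{x}.
\]
Set $F=(F_0+\varepsilon F_1)/(1+\varepsilon c_2)$. For large $K$, (\ref{gen}) shows that the drift of $K^{-2}F$ is at least $-\ip{Q_1x}{x}-\ip{R_1u}{u}$. At time $T$ we have $\tilde p=K^{-2}\Phi_2x$, so $K^{-2}F\leq\ip{\Phi_1x}{x}$ there for large $K$. Hence
\[
2K^2\mathcal J_1\geq F(x_0,\tilde p(0))\geq(1-c\varepsilon)F_0(x_0,\tilde p(0))\geq(1-c\varepsilon)\ip{Px_0}{x_0}.
\]

(\textbf{Upper bound}) Let $e$ be a unit eigenvector of $D^\top\Sigma D$ for $\lambda$. On $[0,t_K]$ use the Lipschitz feedback
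\[
u=0,\qquad\tilde g=\lambda\chi,\qquad\tilde q=\Big(|\chi|+\frac{|B_1||\tilde p|}{K\lambda}\Big)\Sigma De,\qquad\tilde p(0)=\Pi x_0.
\]
It defines a play, since $|D^\top\tilde q|=|\tilde g|+K^{-1}|B_1||\tilde p|$. Along it $X^2\leq cF_0$, and the right side of (\ref{LF0}) is $O(K^{-1})F_0$. For some $c_3,c_4>0$,
\[
\mathcal L\ip{x}{\tilde p}=-\ip{S\tilde p}{\tilde p}-\lambda\ip{x}{\chi}\leq-c_3F_0+c_4\ip{Q_1x}{x}.
\]
The form $F=(F_0+\varepsilon\ip{x}{\tilde p})/(1-\varepsilon c_4)$ is positive definite. For large $K$, the drift of $K^{-2}F$ is at most $-\ip{Q_1x}{x}-c_\varepsilon F$, with $c_\varepsilon>0$. Therefore
\[
K^2\,\E\int_0^{t_K}\ip{Q_1x}{x}\dd t\leq(1+c\varepsilon)\ip{Px_0}{x_0},\qquad
\E F(t_K)\leq c\exp(-c_\varepsilon K^2t_K).
\]
Finish the play by Proposition \ref{pr2} with $u^0=0$. As $\varphi(0)=0$, the remaining cost is at most $cK^4\E F(t_K)=o(K^{-2})$. Letting $K\to\infty$ and then $\varepsilon\to0$ in both bounds proves the theorem. \hfill$\Box$

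\section{Conclusions and remarks}\label{sec4}

Under the assumptions of Theorem \ref{th1}, and when the players disagree at the terminal time, a gain bound $K$ costs the leader an amount of order $K^{-2}\log K$ if she controls the diffusion. It costs her at least order $K^{-1}$ if she does not. Against an unconstrained follower, control of the diffusion also leads to an exactly solvable class of ACLM games and, under the assumptions of Theorem \ref{th3}, to an explicit $K^{-2}$ law.

Several questions remain. (i) If the follower also controls the diffusion, his action depends on $q$, and our constructions do not apply as they stand. (ii) If the leader's values are constrained, the strategies (\ref{affine}) are in general inadmissible. (iii) Theorems \ref{th1} and \ref{th3} concern the value and do not assert that it is attained. (iv) We have not treated random coefficients, nor found the exact order of the loss when $\Delta=0$.

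\appendix

\section{Properties of the team problem}\label{appA}

Assume (H1), that $\Gamma$ is compact, and that $\Phi_1>0$. The functional $\mathcal J_1$ is convex, continuous and coercive on $\mathcal M^2\times\mathcal V$. It therefore has a minimizer $(\bar u,\bar v)$, with state $\bar x$. Let $(\bar p,\bar q)$ solve
\[
-\dd\bar p=(A^\top\bar p+C^\top\bar q+Q_1\bar x)\dd t-\bar q\,\dd W,\qquad\bar p(T)=\Phi_1\bar x(T).
\]
The first-order conditions are $R_1\bar u+B_1^\top\bar p+D^\top\bar q=0$ and $G(\bar p,\bar v)=0$. For any $(u,v)$, It\^{o}'s formula for $\ip{\bar p}{x-\bar x}$ then gives
\begin{align}
\mathcal J_1(u,v)-V_*={}&\E\int_0^TG(\bar p,v)\dd t+\tfrac12\|\Phi_1^{1/2}(x(T)-\bar x(T))\|^2\notag\\
&+\tfrac12\E\int_0^T\big(|Q_1^{1/2}(x-\bar x)|^2+|R_1^{1/2}(u-\bar u)|^2\big)\dd t.\label{loss}
\end{align}
In particular, $\bar x(T)$ is the same for all minimizers. Since $\varphi$ is Lipschitz and $|G(\pi,v)-G(\pi',v')|\leq c|\pi-\pi'|+c|\pi'||v-v'|$, every play satisfies
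\begin{equation}\label{cont}
\big|\E G\big(\bar p(t),\varphi(p(t))\big)-\Delta\big|\leq c\big(\|\bar p(t)-\bar p(T)\|+\|x(t)-\bar x(T)\|+\|h(t)\|\big).
\end{equation}

\begin{proposition}\label{prA1}
For all $t\in[0,T]$, $\E\int_t^T|\bar u|^2\leq c(T-t)$.
\end{proposition}

\paragraph{Proof.}
For controls that agree with $(\bar u,\bar v)$ before $t$, It\^{o}'s formula shows that twice the cost on $[t,T]$ equals
\[
\|\Phi_1^{1/2}\bar x(t)\|^2+\E\int_t^T\Big(\ip{Q_1x}{x}+\ip{R_1u}{u}+2\ip{\Phi_1x}{Ax+B_1u+B_2v}+|\Phi_1^{1/2}(Cx+Du)|^2\Big).
\]
For $(\bar u,\bar v)$, the second term is at least $\frac12\E\int_t^T\ip{R_1\bar u}{\bar u}-c(T-t)$. If $\bar u$ is replaced by $0$ on $[t,T]$, it is at most $c(T-t)$. Optimality gives the claim. \hfill$\Box$

\begin{proposition}\label{prA2}
Let $\omega(\pi,b)=2m(\pi+b)-m(\pi)-m(\pi+2b)$. Then
\[
G(\pi,v)\leq\omega(\pi,b)+2G(\pi+b,v)\qquad\text{for all }v\in\Gamma.
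\]
Moreover, $\vartheta(\eta)=\sup\{\E\,\omega(\bar p(T),b):\|b\|\leq\eta\}$ satisfies $\vartheta(\eta)=o(\eta)$ as $\eta\downarrow0$.
\end{proposition}

\paragraph{Proof.}
In the first inequality, the right side minus the left side equals $G(\pi+2b,v)\geq0$.

The function $m$ is concave and Lipschitz, so $0\leq\omega(\pi,b)\leq c|b|$. Its difference quotients at $\pi$ are equi-Lipschitz in the direction, so they converge to the directional derivative $m'(\pi;\cdot)$ uniformly on the unit sphere. Thus $m(\pi+b)=m(\pi)+m'(\pi;b)+o(|b|)$. As $m'(\pi;\cdot)$ is positively homogeneous, $\omega(\pi,b)=o(|b|)$ for each $\pi$. For any $j>0$, splitting according to whether $|b|\leq j\eta$ gives
\[
\vartheta(\eta)/\eta\leq\E\sup_{|b|\leq j\eta}\omega(\bar p(T),b)/\eta+c/j.
\]
Let $\eta\downarrow0$, using bounded convergence, and then let $j\to\infty$. \hfill$\Box$

\section{The proof of Theorem \ref{th1}}\label{appB}

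Write $d=|D|$ and $\delta_K=K^{-2}\log K$. Below, $\varepsilon\in(0,\frac12)$ and $\eta>0$ are fixed while $K\to\infty$. Constants $c$ depend on neither, and constants $c_\varepsilon$ may depend on $\varepsilon$. All estimates hold for $K$ above a threshold that may depend on both.

\paragraph{Proof.}
(\textbf{Upper bound in (i)}) Choose unit vectors $\nu\in\R^n$ and $e\in\R^{m_1}$ with $D^\top\nu=de$. Let $\eta\leq d^2/18$, and put
\[
\gamma=(1-\varepsilon)K^2d^2,\qquad t_2=t_K-\frac{2\log K}{\gamma},\qquad t_1=t_2-\frac{2\log K}{\eta K^2},
\]
where $t_K=T-K^{-2}$. We construct a feasible play with $u=\bar u$ on $[0,t_K]$. Since $\Gamma$ is bounded, $\|x(t)\|\leq c$ there. Throughout, $v=\varphi(p)$ and
\[
y(t)=\int_0^tB_2(v-\bar v).
\]
Both $y$ and $\dot y$ are bounded by a constant.

\emph{Step 1: the play on $[0,t_2]$.} We make $p$ a large multiple of a process close to $\bar p$, and then shrink the multiple to one. Let
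\[
L(t)=K^2\exp\big(-\eta K^2(t-t_1)^+\big),\qquad r=-\dot L/L,\qquad k=K^2d^2/18.
\]
Then $L\geq1$, $L(t_2)=1$ and $0\leq r\leq k$. Let $\sigma(t)\in\{-1,1\}$ be the sign of $\ip{e}{B_1^\top\bar p+D^\top\bar q}$, with $\sigma=1$ where this quantity vanishes. Define
\begin{gather*}
p=L(\bar p+y+w),\qquad q=L(\bar q+\sigma M\nu),\\
\dd w=-kw\,\dd t+\sigma M\nu\,\dd W,\qquad w(0)=0,\\
M=\frac{3k}{Kd}|w|+a|y|+\frac aK(1+r)Z,\qquad Z=1+|\bar p|+|\bar x|+|x|,
\end{gather*}
where the constant $a$ is chosen below. The process $\sigma$ is given in advance, so this is a Lipschitz SDE for $(x,y,w)$. Equation (\ref{play}) holds with
\[
g/L=r(\bar p+y+w)+kw+Q_1\bar x-B_2(v-\bar v)-A^\top(y+w)-\sigma MC^\top\nu-Q_2x/L.
\]
For a constant $c_0$ independent of $a$, we therefore have
\begin{align*}
|g|/L&\leq(2k+c_0)|w|+c_0(1+r)Z+c_0M,\\
|s|/L&\geq\sigma\ip{e}{s}/L\geq dM-c_0(|y|+|w|).
\end{align*}
So (\ref{gain}) follows from
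\[
(Kd-c_0)M\geq(2k+c_0+c_0K)|w|+c_0K|y|+c_0(1+r)Z,
\]
which holds for $a=2c_0/d$ and large $K$.

Since $2(3k/(Kd))^2=k$, we have $M^2\leq k|w|^2+c|y|^2+cK^{-2}(1+r)^2Z^2$. Hence
\begin{equation}\label{w}
\tfrac{\dd}{\dd t}\|w\|^2\leq-k\|w\|^2+c\|y\|^2+cK^{-2}(1+r)^2.
\end{equation}
The definition of $\varphi$ and the boundedness of $\Gamma$ give $G(p,v)\leq c$. By homogeneity,
\begin{equation}\label{near}
G(\bar p+y+w,v)\leq c/L.
\end{equation}

\emph{Step 2: the loss on $[0,t_1]$.} Here $L=K^2$ and $r=0$. By (\ref{near}), $\ip{\bar p+y+w}{B_2(v-\bar v)}\leq cK^{-2}$. Since $G(\bar p,\bar v)=0$, this implies
\begin{equation}\label{energy}
G(\bar p,v)+\tfrac12\tfrac{\dd}{\dd t}|y|^2\leq c(K^{-2}+|w|).
\end{equation}
Let $y_*$ and $w_*$ be the suprema of $\|y\|$ and $\|w\|$ on $[0,t_1]$. From (\ref{w}) and (\ref{energy}),
\[
w_*\leq c(K^{-1}y_*+K^{-2}),\qquad y_*^2\leq c(K^{-2}+w_*).
\]
Thus $y_*\leq c/K$ and $w_*\leq cK^{-2}$. Using (\ref{energy}) again, and $T-t_1=o(1/K)$, we get
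\begin{equation}\label{bulk}
\E\int_0^{t_1}G(\bar p,v)\dd t\leq cK^{-2},\qquad\sup_{t\leq T}\|y(t)\|\leq c/K.
\end{equation}
The second bound holds however the play is continued, because $\dot y$ is bounded.

\emph{Step 3: the loss on $[t_1,t_2]$.} Here $r=\eta K^2$, so (\ref{w}) and (\ref{bulk}) give $\|y+w\|\leq c\eta$. Apply Proposition \ref{prA2} with $b=y+w$. By (\ref{near}) and the Lipschitz continuity of $\omega$,
\[
\E G(\bar p(t),v(t))\leq\vartheta(c\eta)+c\|\bar p(t)-\bar p(T)\|+c/L(t).
\]
The middle term tends to zero uniformly on $[t_1,t_2]$, and $\int_{t_1}^{t_2}L^{-1}\dd t\leq(\eta K^2)^{-1}$. As $t_2-t_1=2\delta_K/\eta$, it follows that
\begin{equation}\label{middle}
\E\int_{t_1}^{t_2}G(\bar p,v)\dd t\leq\Big(\frac{2\vartheta(c\eta)}{\eta}+o(1)\Big)\delta_K.
\end{equation}
Since $L(t_2)=1$, we also have $\|h(t_2)\|\leq c$.

\emph{Step 4: the play on $[t_2,T]$.} On $[t_2,t_K]$ put $Y=1+|x|+|\bar u|$, and continue with $p=\Phi_2x+h$, where
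\[
\dd h=-K^2d^2h\,\dd t+M'\nu\,\dd W,\qquad M'=(Kd+a')|h|+a'Y.
\]
This is a Lipschitz SDE for $(x,h)$, and (\ref{heq}) holds with $z=M'\nu$ and $g=K^2d^2h-f$. By (\ref{fs}), condition (\ref{gain}) follows from
\[
(Kd-c_0)M'\geq K^2d^2|h|+c_0(K+1)(|h|+Y),
\]
with a constant $c_0$ independent of $a'$. This holds for $a'=c_0+2c_0/d$ and large $K$.

Now $(M')^2\leq(1+\varepsilon)K^2d^2|h|^2+c_\varepsilon Y^2$. Hence $\frac{\dd}{\dd t}\|h\|^2\leq-\gamma\|h\|^2+c_\varepsilon\|Y\|^2$, and
\begin{equation}\label{decay}
\|h(t)\|^2\leq c\exp(-\gamma(t-t_2))+c_\varepsilon\int_{t_2}^t\exp(-\gamma(t-t'))\|Y(t')\|^2\dd t'.
\end{equation}
Proposition \ref{prA1} gives $\int_t^{t_K}\|Y\|^2\leq c(t_K-t+K^{-2})$. So the integral in (\ref{decay}) is at most $c\delta_K$ for all $t\in[t_2,t_K]$. For $t=t_K$, Fubini's theorem bounds it by
\[
c\int_0^\infty\gamma\exp(-\gamma\tau)(\tau+K^{-2})\dd\tau\leq cK^{-2}.
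\]
By the choice of $t_2$, we conclude that $\|h(t_K)\|^2\leq c_\varepsilon K^{-2}$.

Finish the play by Proposition \ref{pr2} with $u^0=\bar u$. Proposition \ref{prA1} shows that $N\leq c_\varepsilon K^{-2}$. Together with (\ref{decay}), this gives
\begin{equation}\label{last}
\E\int_0^T|u-\bar u|^2\dd t\leq c_\varepsilon K^{-2},\qquad
\int_{t_2}^T\|h\|\dd t\leq c_\varepsilon\big(K^{-2}+\delta_K^{3/2}\big)=o(\delta_K).
\end{equation}

\emph{Step 5: the total loss.} The process $x-\bar x-y$ starts at zero and solves a linear SDE whose forcing terms are linear in $y$ and $u-\bar u$. By (\ref{bulk}) and (\ref{last}), $\sup_t\|x-\bar x\|\leq c_\varepsilon/K$. The quadratic terms in (\ref{loss}) are therefore $O(K^{-2})$. By (\ref{cont}) and (\ref{last}),
\[
\E\int_{t_2}^TG(\bar p,v)\dd t=(T-t_2)\Delta+o(\delta_K).
\]
Adding (\ref{bulk}) and (\ref{middle}), we obtain
\[
\limsup_{K\to\infty}\frac{V_K-V_*}{\delta_K}\leq\frac{2\Delta}{(1-\varepsilon)d^2}+\frac{2\vartheta(c\eta)}{\eta}.
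\]
Let $\varepsilon,\eta\to0$ and use Proposition \ref{prA2}.

\medskip
(\textbf{Lower bound in (i)}) Take feasible plays with $\mathcal J_1\leq V_K+K^{-2}$, and put $Y=1+|x|+|u|$. By the upper bound and (\ref{loss}),
\[
\E\int_0^T|u-\bar u|^2\dd t+\|x(T)-\bar x(T)\|^2\leq c\delta_K.
\]
Hence $\sup_t\|x(t)\|\leq c$. Proposition \ref{prA1} and the state equation then give
\begin{equation}\label{tail}
\int_t^T\|Y\|^2+\|x(t)-\bar x(T)\|^2\leq c(T-t+\delta_K).
\end{equation}
By (\ref{gain}) and (\ref{fs}), $|g+f|\leq(Kd+c)|z|+cK(|h|+Y)$. With $\gamma'=(1+\varepsilon)K^2d^2$, Young's inequality yields
\[
2|h||g+f|\leq|z|^2+\gamma'|h|^2+c_\varepsilon Y^2.
\]
By (\ref{heq}), $\frac{\dd}{\dd t}\|h\|^2\geq-\gamma'\|h\|^2-c_\varepsilon\|Y\|^2$. Since $h(T)=0$,
\[
\|h(t)\|^2\leq c_\varepsilon\exp(\gamma'(T-t))\int_t^T\|Y\|^2.
\]
Let $\tau=2(1-\varepsilon)\log K/\gamma'$. On $[T-\tau,T]$ the right side is at most $c_\varepsilon K^{2-2\varepsilon}\delta_K$, which tends to zero. By (\ref{cont}) and (\ref{tail}), $\E G(\bar p,\varphi(p))\to\Delta$ uniformly on this interval. All terms in (\ref{loss}) are nonnegative, so
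\[
V_K+K^{-2}-V_*\geq\tau(\Delta-o(1))=\Big(\frac{2(1-\varepsilon)\Delta}{(1+\varepsilon)d^2}-o(1)\Big)\delta_K.
\]
Letting $\varepsilon\to0$ completes the proof of (i).

\medskip
(\textbf{Proof of (ii)}) Suppose that, along a sequence $K\to\infty$, there are feasible plays with $\mathcal J_1-V_*=o(1/K)$. As above, $\sup_t\|x(t)\|\leq c$, and (\ref{tail}) holds with $1/K$ in place of $\delta_K$. Since $D=0$, we have $|g|\leq cK(|h|+|x|)$, and so
\[
2|h||g+f|\leq|z|^2+cK|h|^2+cK|x|^2+cY^2.
\]
Fix $\eta\leq1$. The same Gronwall argument gives $\|h(t)\|^2\leq c\eta+o(1)$ on $[T-\eta/K,T]$. By (\ref{cont}), on this interval
\[
\E G(\bar p,\varphi(p))\geq\Delta-c\sqrt\eta-o(1)\geq\Delta/2,
\]
provided $\eta$ is small and $K$ is large. Then (\ref{loss}) gives $\mathcal J_1-V_*\geq\eta\Delta/(2K)$, a contradiction. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, Team-optimal closed-loop Stackelberg strategies in hierarchical control problems, \emph{Automatica} 16 (1980), 409--414.

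\bibitem{BS} T. Ba\c{s}ar and H. Selbuz, Closed-loop Stackelberg strategies with applications in the optimal control of multilevel systems, \emph{IEEE Trans. Automat. Control} 24 (1979), 166--179.

\bibitem{B} A. Bensoussan, Lectures on stochastic control, in \emph{Nonlinear Filtering and Stochastic Control}, Lecture Notes in Math. 972, Springer, 1982.

\bibitem{BCS} A. Bensoussan, S. Chen and S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games, \emph{SIAM J. Control Optim.} 53 (2015), 1956--1981.

\bibitem{HHHP} C. Hern\'{a}ndez, N. Hern\'{a}ndez-Santib\'{a}\~{n}ez, E. Hubert and D. Possama\"{\i}, Closed-loop equilibria for Stackelberg games: a story about stochastic targets, arXiv:2406.19607.

\bibitem{HP} D. Hinrichsen and A. J. Pritchard, Stability radii of systems with stochastic uncertainty and their optimization by output feedback, \emph{SIAM J. Control Optim.} 34 (1996), 1972--1998.

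\bibitem{KS} H. Kwakernaak and R. Sivan, The maximally achievable accuracy of linear optimal regulators and linear optimal filters, \emph{IEEE Trans. Automat. Control} 17 (1972), 79--86.

\bibitem{LMW} Q. L\"{u}, B. Ma and H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach, arXiv:2604.22317.

\bibitem{MY} J. Ma and J. Yong, \emph{Forward-Backward Stochastic Differential Equations and Their Applications}, Lecture Notes in Math. 1702, Springer, 1999.

\bibitem{PC} G. P. Papavassilopoulos and J. B. Cruz, Jr., Nonclassical control problems and Stackelberg games, \emph{IEEE Trans. Automat. Control} 24 (1979), 155--166.

\bibitem{S} H. von Stackelberg, \emph{Marktform und Gleichgewicht}, Springer, Vienna, 1934.

\bibitem{ZZ} L. Zhang and W. Zhang, Global solutions of stochastic Stackelberg differential games under convex control constraint, arXiv:2107.09315.

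\end{thebibliography}

\end{document}
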